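# The Exact Cost of Off-Policy Learning with Decomposed Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent actor-critic methods such as DOP write the critic as a sum of per-agent terms. One aim is to reuse old data without importance weights that grow exponentially in the number of agents $n$. We determine how much this can help. Suppose that every state can be sampled and that the true action-value function is exactly such a sum. We prove that the minimax sample complexity of off-policy evaluation is $e^{nE}/\varepsilon^2$ up to polynomial factors, and we give a formula for $E$. For a single behavior policy, $E$ is positive whenever the target differs from it, and $E$ tends to the exponent of importance sampling as the discount factor tends to one. For a replay buffer, $E$ vanishes exactly when the target lies in an explicit dilation of the convex hull of the stored policies. Learning a near-optimal policy is exponentially hard under every fixed behavior policy, and we find the optimal exponent. The upper bounds are attained by a backup with signed weights. Finally, making the critic exact for any finite list of further policies leaves the exponent unchanged, whereas exactness along the whole segment from behavior to target lowers the cost to $n^{\Theta(\log(1/\varepsilon))}$.

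## 1 Introduction

Reusing data is difficult in cooperative multi-agent reinforcement learning. If each of $n$ agents changes its policy from $\beta$ to $\pi$, importance sampling needs about $e^{n\,\mathrm{KL}(\pi\|\beta)}$ samples (Chatterjee & Diaconis, 2018). DOP (Y. Wang et al., 2021) avoids importance weights by combining tree backup (Precup et al., 2000) with a critic that is additive across agents. The expectation in the backup then takes $O(n|A|)$ operations instead of $|A|^n$.

This removes an exponential cost in computation. Does it also remove the exponential cost in data? The usual worry about an additive critic is that it may be inaccurate, so we ask the question in the most favorable case: the critic is tabular in the state, and it can represent the true action values exactly. It has only $O(n|A|)$ parameters per state, so one might expect polynomially many samples to suffice.

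We show that they do not, and we compute the exact exponent.

1. **Evaluation.** The minimax sample complexity is $e^{nE_\gamma}/\varepsilon^2$ up to polynomial factors, where $E_\gamma$ solves a small optimization problem over single-agent distributions (Theorem 2). The lower bound uses two states and known transitions. For small policy changes, decomposition multiplies the importance sampling exponent by $\gamma^2$.
2. **Control.** No fixed behavior policy, even a correlated one, permits learning a near-optimal policy with subexponential data. Uniform exploration has the best exponent (Theorem 3). With 20 actions per agent and $\gamma=0.99$, the cost is about $20^{0.98n}$.
3. **Stronger critics.** Exactness for finitely many further policies does not lower the exponent. Exactness along a segment of policies makes the cost polynomial in $n$, with degree $\Theta(\log(1/\varepsilon))$ (Theorem 4).

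The first two results follow from a finite-sample characterization that holds for every linear space of critics and every pair of policies (Theorem 1).

**Related works on off-policy learning under realizability.** J. Wang et al. (2021) show that fitted Q-iteration with an additive critic can diverge on off-policy data. That result concerns one algorithm. Lower bounds for all algorithms are known for specially designed linear features (R. Wang et al., 2021; Amortila et al., 2020; Zanette, 2021). Zanette's is the closest to ours: it is exponential in the dimension and holds for the best data distribution. Our bounds concern the critic used in practice, with two or three states and data of full support, and they are matched by an algorithm at every discount factor. To our knowledge, the exponent was not known for any decomposed critic. Appendix F gives further comparisons and credits the techniques we use.

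## 2 Background

We consider cooperative Markov games with $n$ agents, a finite state space $S$, and a finite set $A$ of at least two actions per agent. A joint action $\boldsymbol a\in A^n$ produces a shared random reward $r\in[-1,1]$ and a next state $s'$. The discount factor is $\gamma\in(0,1)$. We write $V^{\boldsymbol\pi},Q^{\boldsymbol\pi}$ for the value functions of a joint policy $\boldsymbol\pi$, and $V^*,Q^*$ for the optimal ones. For $\nu\in\Delta(A)$, the joint policy $\nu^{\otimes n}$ has all agents follow $\nu$ independently in every state. We write $\langle\nu,\varphi\rangle=\sum_x\nu(x)\varphi(x)$.

**Decomposed critics.** The DOP critic is $\sum_i k_i(s)Q_i(s,a_i)+b(s)$. With tabular parameters it ranges, in each state, over the space $\mathcal G_1$ of additive functions $g(\boldsymbol a)=\sum_i g_i(a_i)$. More generally, let $\mathcal G$ be any linear space of functions on $A^n$ that contains the constants. The critic is *exact for* $\boldsymbol\pi$ if $Q^{\boldsymbol\pi}(s,\cdot)\in\mathcal G$ for every $s$.

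**Off-policy data.** The learner knows a fixed joint behavior policy $\boldsymbol\beta$. In each of $N$ rounds it names a state $s$ and observes $\boldsymbol a\sim\boldsymbol\beta(\cdot|s)$, the reward, and the next state. States may be chosen adaptively, so our lower bounds also cover trajectories. State coverage is therefore free, and only the joint action is off-policy. Policies do not depend on the state unless we say so. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are those of $L^1(\boldsymbol\beta)$ and $L^2(\boldsymbol\beta)$.

**Sample complexity.** Let $N_{\rm eval}(\varepsilon)$ be the least $N$ for which some learner estimates $V^{\boldsymbol\pi}$ within $\varepsilon$ at all states, with probability at least $3/4$, in every game on $S$ whose critic is exact for $\boldsymbol\pi$. Define $N_{\rm ctrl}(\varepsilon)$ in the same way for outputting an $\varepsilon$-optimal policy, over games with $Q^*(s,\cdot)\in\mathcal G$ for all $s$. In lower bounds, unused states are absorbing and have zero reward.

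## 3 Analysis

In this section we identify the obstruction to off-policy learning with an exact critic, and show that it is dual to a family of backups.

### 3.1 Values That Support Themselves

Fix $g\in\mathcal G$ with $\mathbb E_{\boldsymbol\pi}g=1$. Let $\mathrm{clip}(y)=\max(-1,\min(1,y))$, and put
$$z=g-\gamma\,\mathrm{clip}(g/\gamma),\qquad\text{so that}\qquad |z|=(|g|-\gamma)_+ .$$
For $\sigma\in\{\pm1\}$, define a game with states $s\in\{\pm1\}$ in which the next state and the reward are independent random signs with means
$$\mathbb E[s'\mid s,\boldsymbol a]=s\,\mathrm{clip}(g(\boldsymbol a)/\gamma),\qquad \mathbb E[r\mid s,\boldsymbol a]=2\varepsilon\sigma s\,z(\boldsymbol a).\tag{1}$$
Substituting into the Bellman equation shows that
$$Q^{\boldsymbol\pi}(s,\boldsymbol a)=2\varepsilon\sigma s\,g(\boldsymbol a),\qquad V^{\boldsymbol\pi}(s)=2\varepsilon\sigma s.\tag{2}$$
The critic is thus exact in both games. Whenever $|g(\boldsymbol a)|\le\gamma$, the entire action value comes from the next state, and the sample says nothing about $\sigma$.

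**Fact 1.** *If $|S|\ge2$ and $\varepsilon\le 1/(4\|g\|_\infty)$, then*
$$N_{\rm eval}(\varepsilon)\ \ge\ \frac{1}{43\,\varepsilon^2\,\|(|g|-\gamma)_+\|_2^2}.$$

For example, let $A=\{\pm1\}$, let the behavior be uniform, and let the target always play $+1$. Take $g(\boldsymbol a)=\frac1n\sum_i a_i$. Then $|g|>\gamma$ has probability at most $2e^{-n\gamma^2/2}$, so exponentially many samples are needed.

### 3.2 Signed Importance Weights

Say that $w:A^n\to\mathbb R$ *represents* $\boldsymbol\pi$ if $\mathbb E_{\boldsymbol\beta}[wg]=\mathbb E_{\boldsymbol\pi}g$ for all $g\in\mathcal G$. If the critic is exact, every such weight satisfies
$$V^{\boldsymbol\pi}(s)=\mathbb E_{\boldsymbol\beta}\big[w(\boldsymbol a)\,(r+\gamma V^{\boldsymbol\pi}(s'))\mid s\big].\tag{3}$$
The right side is a sup-norm contraction in $V^{\boldsymbol\pi}$ when $\gamma\|w\|_1<1$.

The importance ratio has $\|w\|_1=1$ but exponential variance. The least-squares weight for $\mathcal G_1$ under a product behavior is $1+\sum_i(\pi_i(a_i)/\beta_i(a_i)-1)$. Its variance is linear in $n$, but its $L^1$ norm typically grows like $\sqrt n$. For $\boldsymbol\beta$ of full support, we measure the best compromise by
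$$C_\gamma=\inf\left\{\frac{\|w\|_2^2}{(1-\gamma\|w\|_1)^2}\ :\ w\text{ represents }\boldsymbol\pi,\ \ \gamma\|w\|_1<1\right\}.\tag{4}$$

**Fact 2.** *The infimum in (4) is attained, and*
$$\frac1{C_\gamma}=\min_{g\in\mathcal G:\ \mathbb E_{\boldsymbol\pi}g=1}\|(|g|-\gamma)_+\|_2^2.\tag{5}$$

So the hardest game of the form (1) and the best backup of the form (3) are dual to each other. Both facts are proved in Appendix A.

## 4 Optimal Off-Policy Learning with Decomposed Critics

### 4.1 The Signed Backup

The *signed backup* takes, for each state $s$, a finite set $\Pi_s$ of distributions over joint actions and a weight $w_{s,\nu}$ representing each $\nu\in\Pi_s$. For evaluation, $\Pi_s=\{\boldsymbol\pi(\cdot|s)\}$. For control, $\Pi_s$ consists of all point masses. The algorithm draws $L$ blocks of $m$ samples at each state, sets $V_0=0$, and iterates
$$Q_k(s,\nu)=\operatorname*{median}_{\text{blocks at }s}\ \frac1m\sum_{(\boldsymbol a,r,s')\in\text{block}}w_{s,\nu}(\boldsymbol a)\,(r+\gamma V_k(s')),\qquad V_{k+1}(s)=\max_{\nu\in\Pi_s}Q_k(s,\nu).\tag{6}$$

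**Theorem 1 (Any linear critic).** *Let $|S|\ge2$, let $\boldsymbol\beta$ have full support, and let $g^*$ attain (5). For $\varepsilon\le1/(4\|g^*\|_\infty)$,*
$$\frac{C_\gamma}{43\,\varepsilon^2}\ \le\ N_{\rm eval}(\varepsilon)\ \le\ O\!\left(\frac{|S|\log|S|}{(1-\gamma)^2}\cdot\frac{C_\gamma}{\varepsilon^2}\right).$$
*The upper bound is attained by (6) and holds for all $\varepsilon\le1$. It also holds for state-dependent policies, with $C_\gamma$ replaced by its maximum over states.*

Neither policy needs to be a product, and the agents need not be alike. The proof is in Appendix A.3.

### 4.2 Policy Evaluation: The Exact Exponent

From now on $\mathcal G=\mathcal G_1$. Let the target be $\boldsymbol\pi=\pi^{\otimes n}$. Let the data come from a replay buffer $\boldsymbol\beta=\frac1M\sum_{j=1}^M\beta_j^{\otimes n}$, where each $\beta_j\in\Delta(A)$ has full support. Define
$$\mathcal H_D=\mathrm{conv}\bigcup_{j}\{p\in\Delta(A):\mathrm{KL}(p\|\beta_j)\le D\},$$
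$$E_\gamma=\min\{D\ge0:\ (1+\gamma)p-(1-\gamma)q=2\gamma\pi\ \text{ for some }p,q\in\mathcal H_D\}.\tag{7}$$
The minimum exists by compactness. For a single behavior policy $\beta$, the definition reads
$$E_\gamma=\min_{(1+\gamma)p-(1-\gamma)q=2\gamma\pi}\ \max\{\mathrm{KL}(p\|\beta),\ \mathrm{KL}(q\|\beta)\}.\tag{8}$$
Below, the positive constants $c,c',\varepsilon_0$ may depend on $A$, $\gamma$ and the single-agent policies. They never depend on $n$, $S$ or $\varepsilon$.

**Theorem 2 (Evaluation).** *For all $n\ge1$, $|S|\ge2$ and $\varepsilon\le1$,*
$$N_{\rm eval}(\varepsilon)\le c'\,|S|\log|S|\;n^{2|A|+2}\;\frac{e^{nE_\gamma}}{\varepsilon^2}.$$
*If $E_\gamma>0$ and $\varepsilon\le\varepsilon_0$, then*
$$N_{\rm eval}(\varepsilon)\ge c\,\frac{e^{nE_\gamma}}{\varepsilon^2}.$$
*The lower bound holds even if the transitions are known and the learner chooses which stored policy generates each sample.*

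The proof is in Appendix B. The idea behind (7) is that $e^{nD}$ samples contain joint actions whose action frequencies reach across $\mathcal H_D$. The learner averages returns at frequencies $p$ and $q$ and extrapolates linearly to $\pi$. The constraint in (7) describes the longest extrapolation that discounting can absorb.

In the two hard games, each agent's local action values are ordered in opposite ways, by (2). The lower bound therefore also applies to ranking two actions of one agent, which is the information used in DOP's policy improvement argument.

### 4.3 Control

Let $E_\gamma^*$ be the value of (8) when $\pi$ is a point mass and $\beta$ is uniform.

**Theorem 3 (Control).** *Let $|S|\ge3$ and $\varepsilon\le\varepsilon_0$. For every behavior policy, including correlated and state-dependent ones,*
$$N_{\rm ctrl}(\varepsilon)\ge c\,e^{nE_\gamma^*}/\varepsilon^2.$$
*For the uniform behavior policy,*
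$$N_{\rm ctrl}(\varepsilon)\le c'\,|S|\log|S|\;n^{2|A|+3}\;e^{nE_\gamma^*}/\varepsilon^2.$$
*The constants depend only on $|A|$ and $\gamma$.*

The proof is in Appendix C. Since $E_\gamma^*>0$, no change of loss, backup or architecture makes learning from a fixed behavior policy polynomial on this class of games.

### 4.4 Critics That Are Exact for More Policies

An actor-critic method evaluates many policies, so it is natural to assume that the critic is exact for more than one. The effect depends sharply on which policies these are.

**Theorem 4.**

*(a) Finite lists. Assume $E_\gamma>0$, and fix any $\nu_1,\dots,\nu_K\in\Delta(A)$ different from $\pi$, for example the stored policies. Suppose the critic is exact for $\pi^{\otimes n}$ and for every $\nu_k^{\otimes n}$. If $|S|\ge2K+5$ and $\varepsilon\le\varepsilon_0$, evaluating $\pi^{\otimes n}$ still needs $e^{nE_\gamma}/4$ samples, even with known rewards.*

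*(b) Segments. Let $M=1$ and $\pi\ne\beta$. Suppose the critic is exact for $((1-t)\beta+t\pi)^{\otimes n}$ for every $t\in[0,1]$. For $\varepsilon\le\varepsilon_0$ and $n\ge2$, evaluation is possible with $|S|^4\,n^{c'\log(1/\varepsilon)}$ samples. If $|S|\ge c'\log(1/\varepsilon)$ and $n$ is large enough in terms of $\varepsilon$, then $n^{c\log(1/\varepsilon)}$ samples are necessary.*

The proof is in Appendix D. The estimator in (b) computes derivatives of the value at the behavior policy and continues them analytically to the target.

## 5 Didactic Examples

We now evaluate the exponent. Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions. Proofs are in Appendix E.

### 5.1 How Much Does Decomposition Save?

**Proposition 1.** *Let $M=1$ and $\pi\neq\beta$.*

1. *$0<E_\gamma\le\frac{2\gamma}{1+\gamma}\mathrm{KL}(\pi\|\beta)$, and $E_\gamma\to\mathrm{KL}(\pi\|\beta)$ as $\gamma\to1$.*
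2. *For fixed $\beta$ and $\gamma$, $\ E_\gamma/\mathrm{KL}(\pi\|\beta)\to\gamma^2$ as $\pi\to\beta$.*
3. *If $|A|=2$, then $E^*_\gamma=\mathrm{kl}\big(\frac{1+\gamma}2\,\big\|\,\frac12\big)$. If $|A|\ge3$ and $\gamma\ge\frac23$, then $E^*_\gamma=\mathrm{kl}\big(\frac{2\gamma}{1+\gamma}\,\big\|\,\frac1{|A|}\big)$.*

The table gives $E_\gamma^*/\log|A|$. Visiting every joint action corresponds to the value 1.

| Actions per agent | $\gamma=0.9$ | $\gamma=0.99$ |
|---|---|---|
| 2 | 0.714 | 0.955 |
| 20 | 0.879 | 0.985 |

### 5.2 How Far Can a Replay Buffer Reach?

By Theorem 2, evaluation is polynomial in $n$ if and only if
$$\pi=p+\frac{1-\gamma}{2\gamma}(p-q)\quad\text{for some }p,q\in\mathrm{conv}\{\beta_1,\dots,\beta_M\}.$$
Suppose the buffer holds two distinct policies and the actor continues in the same direction, so that $\pi=\beta_2+\eta(\beta_2-\beta_1)$ with $\eta\ge0$. The cost is polynomial for $\eta\le(1-\gamma)/(2\gamma)$ and exponential for every larger $\eta$. At $\gamma=0.99$, the threshold is about half a percent of the previous step.

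### 5.3 Critics with Higher-Order Interactions

Let $\mathcal G_k$ be spanned by the functions of at most $k$ agents' actions.

**Proposition 2.** *Let $A=\{\pm1\}$, let the behavior be uniform, and let the target always play $+1$. For fixed $k\ge1$, $|S|\ge2$ and $\varepsilon\le1/4$, the critic $\mathcal G_k$ has*
$$\lim_{n\to\infty}\frac1n\log N_{\rm eval}(\varepsilon)=\mathrm{kl}\Big(\frac{1+\rho_k}2\,\Big\|\,\frac12\Big),\qquad \frac1{\rho_k}=\cosh\Big(\frac1k\operatorname{arccosh}\frac1\gamma\Big).$$

The exponent increases with $k$ and tends to $\log2$.

## 6 Closing Remarks

An exact decomposed critic changes the exponent of off-policy learning by an amount that we have computed, and at common discount factors the change is small. The exponential cost disappears when the buffer nearly surrounds the target, or when the critic is exact along the segment leading to it. DOP's practice of mixing in on-policy data is an instance of the first condition.

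Our upper bounds assume a tabular state space and a known behavior policy. Formula (7) is for agents with identical policies, while other cases are covered in variational form by Theorem 1. We have not analyzed behavior policies that adapt during learning.

## Appendix A. Mathematical details for the signed backup

### A.1 Proof of Fact 1

The means in (1) lie in $[-1,1]$, and the reward means are at most $1/2$ in absolute value. By (2), an $\varepsilon$-accurate estimate determines $\sigma$. A successful learner therefore has transcript laws at total variation distance at least $1/2$ in the two games. By Pinsker's inequality, their relative entropy is at least $1/2$.

For random signs with means $u$ and $v$, relative entropy is at most the $\chi^2$ divergence, which equals
$$\frac{(u-v)^2}{1-v^2}.\tag{9}$$
The two games have the same transitions. Whichever state is queried, one round therefore contributes at most $\frac43\cdot16\varepsilon^2\|z\|_2^2$. The chain rule gives $\frac{64}3N\varepsilon^2\|z\|_2^2\ge\frac12$. ∎

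### A.2 Proof of Fact 2

Let $w$ be feasible in (4), and let $g\in\mathcal G$ satisfy $\mathbb E_{\boldsymbol\pi}g=1$. Then
$$1=\mathbb E_{\boldsymbol\beta}[wg]\le\gamma\|w\|_1+\|w\|_2\,\|(|g|-\gamma)_+\|_2.$$
So the right side of (5) is at least $1/C_\gamma$. It is positive because $w=\boldsymbol\pi/\boldsymbol\beta$ is feasible.

The objective in (5) is continuously differentiable and coercive, so it has a minimizer $g^*$. Put $z=\mathrm{sign}(g^*)(|g^*|-\gamma)_+$. First-order optimality gives $\mathbb E_{\boldsymbol\beta}[zh]=0$ for all $h\in\mathcal G$ with $\mathbb E_{\boldsymbol\pi}h=0$. Applying this to $h=g-(\mathbb E_{\boldsymbol\pi}g)g^*$ yields
$$\mathbb E_{\boldsymbol\beta}[zg]=t\,\mathbb E_{\boldsymbol\pi}g\quad\text{for all }g\in\mathcal G,\qquad t=\mathbb E_{\boldsymbol\beta}[zg^*]=\|z\|_2^2+\gamma\|z\|_1>0.$$
Hence $w=z/t$ represents $\boldsymbol\pi$, and $1-\gamma\|w\|_1=\|z\|_2^2/t>0$. Its objective value in (4) is $1/\|z\|_2^2$. ∎

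### A.3 Proof of Theorem 1

The lower bound is Fact 1 applied to $g^*$. For the upper bound we prove a lemma that also covers control. Let $V^\circ,Q^\circ$ be the unique solution of
$$Q^\circ(s,\boldsymbol a)=\mathbb E[r+\gamma V^\circ(s')\mid s,\boldsymbol a],\qquad V^\circ(s)=\max_{\nu\in\Pi_s}\mathbb E_\nu Q^\circ(s,\cdot).$$

**Lemma 1.** *Suppose $Q^\circ(s,\cdot)\in\mathcal G$ for all $s$, and every $w_{s,\nu}$ is feasible in (4) for $\nu$ with objective value at most $C$. Let $\varepsilon\le1$, let $m\ge80C/((1-\gamma)\varepsilon)^2$, and let $L\ge8\log(4\sum_s|\Pi_s|)$ be odd. With probability at least $3/4$, all sufficiently late iterates of (6) satisfy $|Q_k(s,\nu)-\mathbb E_\nu Q^\circ(s,\cdot)|\le\varepsilon$ for all $s$ and $\nu\in\Pi_s$.*

*Proof.* Fix $(s,\nu)$, and write $w=w_{s,\nu}$ and $\xi=1-\gamma\|w\|_1$. The variable $w(\boldsymbol a)(r+\gamma V^\circ(s'))$ has mean $\mathbb E_\nu Q^\circ(s,\cdot)$ and second moment at most $\|w\|_2^2/(1-\gamma)^2$. Call a block *good* if

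- its average of this variable is within $\varepsilon\xi/4$ of the mean, and
- its average of $|w|$ is at most $\|w\|_1+\xi/2$.

By Chebyshev's inequality, a block is bad with probability at most $\frac15+\frac1{20}=\frac14$. By Hoeffding's inequality, at least half of the blocks are bad with probability at most $e^{-L/8}$. So with probability at least $3/4$, most blocks are good for every pair $(s,\nu)$.

Put $e_k=\|V_k-V^\circ\|_\infty$. In a good block, $\gamma$ times the average of $|w|$ is at most $1-\xi/2$. The block's value in (6) is therefore within $(1-\xi/2)e_k+\varepsilon\xi/4$ of $\mathbb E_\nu Q^\circ(s,\cdot)$, and so is the median. Writing $\xi_{\min}$ for the smallest $\xi$, we obtain
$$|Q_k(s,\nu)-\mathbb E_\nu Q^\circ(s,\cdot)|-\varepsilon/2\ \le\ (1-\xi_{\min}/2)\,(e_k-\varepsilon/2)_+.$$
Taking the maximum over $\nu$ shows that $(e_k-\varepsilon/2)_+$ decreases geometrically, which proves the lemma. ∎

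For evaluation, $V^\circ=V^{\boldsymbol\pi}$, and the algorithm uses $|S|Lm$ samples. This proves Theorem 1. ∎

## Appendix B. Proof of the exact exponent

Write $E=E_\gamma$, $\alpha=\frac{1+\gamma}{2\gamma}$ and $b=\min_{j,x}\beta_j(x)$. Then $2\alpha-1=1/\gamma$, and the constraint in (7) is $\pi=\alpha p-(\alpha-1)q$.

### B.1 Lower bound

**Lemma 2.** *If $E>0$, there is $\varphi:A\to\mathbb R$ with $\langle\pi,\varphi\rangle=1$ such that, for every $n$ and $j$, the function $g(\boldsymbol a)=\frac1n\sum_i\varphi(a_i)$ satisfies $\beta_j^{\otimes n}(|g|>\gamma)\le2e^{-nE}$.*

*Proof.* The set $Z_D=\alpha\mathcal H_D-(\alpha-1)\mathcal H_D$ is compact and convex, and its elements have coordinate sum one. For $D<E$ it does not contain $\pi$. So there is a unit vector $\varphi_D$, orthogonal to the constants, with $\langle\pi,\varphi_D\rangle\ge\max_{y\in Z_D}\langle y,\varphi_D\rangle$. Let $\varphi$ be a subsequential limit as $D\uparrow E$.

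Every point of $\mathcal H_E$ is a limit of points of $\mathcal H_D$. Indeed, if $\mathrm{KL}(p\|\beta_j)\le E$, then by convexity $\frac DEp+(1-\frac DE)\beta_j$ has divergence at most $D$ from $\beta_j$. Since also $\pi\in Z_E$, it follows that
$$\langle\pi,\varphi\rangle=\alpha\max_{p\in\mathcal H_E}\langle p,\varphi\rangle-(\alpha-1)\min_{p\in\mathcal H_E}\langle p,\varphi\rangle.$$
The maximum exceeds the minimum, because $\varphi$ is not constant and $\mathcal H_E$ contains a neighborhood of $\beta_1$ in the simplex. Rescale $\varphi$ and add a constant so that they equal $\gamma$ and $-\gamma$. The identity is preserved, and gives $\langle\pi,\varphi\rangle=\gamma(2\alpha-1)=1$.

Suppose $U=\{g>\gamma\}$ is nonempty. Let $P$ be $\beta_j^{\otimes n}$ conditioned on $U$, let $P_i$ be its marginals, and let $\bar p$ be their average. Then $\langle\bar p,\varphi\rangle>\gamma$, so $\bar p\notin\mathcal H_E$. Therefore
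$$\log\frac1{\beta_j^{\otimes n}(U)}=\mathrm{KL}(P\|\beta_j^{\otimes n})\ge\sum_i\mathrm{KL}(P_i\|\beta_j)\ge n\,\mathrm{KL}(\bar p\|\beta_j)>nE.$$
The event $\{g<-\gamma\}$ is handled in the same way. ∎

Let $B=\max_x|\varphi(x)|$, which does not depend on $n$. Under each stored policy, $(|g|-\gamma)_+^2$ has mean at most $2B^2e^{-nE}$. The argument of Appendix A.1 applies whichever stored policy generates each round. It gives
$$N_{\rm eval}(\varepsilon)\ge \frac{e^{nE}}{86B^2\varepsilon^2}\qquad\text{for }\varepsilon\le\frac1{4B}.$$

### B.2 Upper bound

**Lemma 3.** *For every $p\in\Delta(A)$ and every $j$, there is a distribution $\tilde p$ on $A^n$ with all marginals equal to $p$ and*
$$\tilde p(\boldsymbol a)\le\Gamma\,e^{n\mathrm{KL}(p\|\beta_j)}\,\beta_j^{\otimes n}(\boldsymbol a)\quad\text{for all }\boldsymbol a,\qquad\text{where }\Gamma=(6n^2/b)^{|A|}.$$

*Proof.* The polytope $\{y:\lfloor np(x)\rfloor\le y_x\le\lceil np(x)\rceil,\ \sum_xy_x=n\}$ contains $np$ and has integer vertices. So there is a random vertex $y$ with mean $np$. Given $y$, draw $\boldsymbol a$ uniformly from the set $T_y$ of joint actions with counts $y$. Each marginal of $\boldsymbol a$ is then $p$.

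The uniform distribution on $T_y$ is $\beta_j^{\otimes n}$ conditioned on $T_y$. By Cover & Thomas (2006, Theorem 11.1.4),
$$\beta_j^{\otimes n}(T_y)\ge(n+1)^{-|A|}e^{-n\mathrm{KL}(y/n\|\beta_j)}.$$
The function $v\mapsto v\log(v/n)$ changes by at most $1+\log n$ over any interval of length at most one in $[0,n]$. Hence
$$n\mathrm{KL}(y/n\|\beta_j)\le n\mathrm{KL}(p\|\beta_j)+|A|\log(en/b).$$
Combining the two bounds with $e\,n(n+1)\le6n^2$ proves the lemma. ∎

Take $p,q\in\mathcal H_E$ attaining (7). We shorten the extrapolation slightly to obtain a strict contraction. Put
$$\alpha'=1+\Big(1-\frac1n\Big)(\alpha-1),\qquad\theta=\frac1{n\alpha'},\qquad p'=(1-\theta)p+\theta\pi.$$
Then $\pi=\alpha'p'-(\alpha'-1)q$ and $\gamma(2\alpha'-1)=1-(1-\gamma)/n$.

Both $p$ and $q$ are mixtures of distributions with divergence at most $E$ from some $\beta_j$. By convexity, $p'$ is a mixture of distributions with divergence at most $E+\frac1n\log\frac1b$. Apply Lemma 3 to each component and mix the results. This gives distributions $\tilde p',\tilde q$ with marginals $p',q$, both bounded pointwise by $(M\Gamma e^{nE}/b)\,\boldsymbol\beta$. Define
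$$w=\frac{\alpha'\tilde p'-(\alpha'-1)\tilde q}{\boldsymbol\beta}.$$
The expectation of an additive function depends only on marginals, so $w$ represents $\pi^{\otimes n}$. Moreover,
$$\gamma\|w\|_1\le1-\frac{1-\gamma}n,\qquad\|w\|_2^2\le\|w\|_1\|w\|_\infty\le\frac{M\Gamma e^{nE}}{\gamma^2b}.$$
Therefore
$$C_\gamma\le\frac{M\,n^2\,\Gamma\,e^{nE}}{b\,\gamma^2(1-\gamma)^2},\tag{10}$$
and Theorem 1 completes the proof of Theorem 2. ∎

## Appendix C. Proof of the control theorem

Identify $A$ with a cyclic group, and write $E=E^*_\gamma$.

**Upper bound.** The uniform distribution and $\mathcal G_1$ are invariant under translations of $A^n$. So (10) holds for every point-mass target. Apply Lemma 1 with accuracy $(1-\gamma)\varepsilon/2$ and $L=O(\log(|S||A|^n))$. The resulting estimate of $Q^*$ has this accuracy uniformly, so its greedy policy is $\varepsilon$-optimal.

**Lower bound.** Take $\varphi$ and $B$ from Appendix B.1 for the target action $0$ and uniform behavior, so that $\varphi(0)=1$. For $\boldsymbol x\in A^n$, let $g_{\boldsymbol x}(\boldsymbol a)=\frac1n\sum_i\varphi(a_i-x_i)$. Name three of the states $0,+1,-1$.

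If $\boldsymbol x$ is uniform, then $\boldsymbol a-\boldsymbol x$ is uniform for every fixed $\boldsymbol a$. By Lemma 2 and averaging, for any behavior policy there is an $\boldsymbol x$ with
$$\sum_{s=\pm1}\boldsymbol\beta(|g_{\boldsymbol x}|>\gamma\mid s)\le4e^{-nE}.$$
Fix this $\boldsymbol x$ and put $g=g_{\boldsymbol x}$. Let $d(\boldsymbol a)$ be the fraction of agents with $a_i\ne x_i$. Let $\varepsilon'=\varepsilon/\gamma$, and assume $\varepsilon'\le1/(8B)$.

At $s=\pm1$, use the transitions in (1), and a random sign as reward with mean $2\varepsilon'\sigma s\,z(\boldsymbol a)-d(\boldsymbol a)/2$. Since $|g(\boldsymbol a)-1|\le2B\,d(\boldsymbol a)$, the function
$$Q(s,\boldsymbol a)=2\varepsilon'\sigma s\,g(\boldsymbol a)-d(\boldsymbol a)/2$$
is maximized at $\boldsymbol a=\boldsymbol x$, with value $2\varepsilon'\sigma s$. It therefore solves the Bellman optimality equation, and it is additive.

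At state $0$ the reward is zero. The next state is $+1$ if agent 1 plays action $0$, and $-1$ otherwise. So $Q^*(0,\cdot)$ depends only on agent 1 and takes the values $\pm2\varepsilon$. An $\varepsilon$-optimal policy must make the correct choice with probability at least $3/4$, and hence determines $\sigma$.

All reward means are at most $3/4$ in absolute value. By (9), each round contributes relative entropy at most $\frac{16}7\cdot16\varepsilon'^2\cdot4B^2e^{-nE}$. As in Appendix A.1, we conclude that $N\ge\gamma^2e^{nE}/(300B^2\varepsilon^2)$. ∎

## Appendix D. Proofs for critics that are exact for more policies

### D.1 A chain with prescribed values

Given $\psi_1,\dots,\psi_K:A\to[-1,1]$, put $\ell_k(\boldsymbol a)=\frac1n\sum_i\psi_k(a_i)$. The chain has states $(u_k,y)$ for $0\le k\le K$ and $y\in\{\pm1\}$, and an absorbing sink with zero reward.

- State $(u_0,y)$ pays $y$ and moves to the sink.
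- For $k\ge1$, state $(u_k,y)$ pays zero and moves to $(u_{k-1},y')$, where $y'$ is a random sign with mean $y\,\ell_k(\boldsymbol a)$.

Under any policy $\nu^{\otimes n}$, induction gives
$$V(u_k,y)=y\prod_{l\le k}\gamma\langle\nu,\psi_l\rangle.\tag{11}$$
The action values on the chain are constants or multiples of $\ell_k$, so they are additive.

Both lower bounds below use the following coupling argument. Suppose the responses of two games to any query can be coupled to agree except with probability $\delta$. Then distinguishing the games with success probability $3/4$ requires $N\ge1/(2\delta)$.

### D.2 Proof of Theorem 4(a)

Since $\nu_k\ne\pi$, we can choose $\psi_k$ with $\langle\nu_k,\psi_k\rangle=0<\langle\pi,\psi_k\rangle$. By (11), the value of $(u_K,y)$ is zero under every $\nu_k^{\otimes n}$. Under $\pi^{\otimes n}$ it is $y\vartheta$, where $\vartheta>0$ does not depend on $n$.

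Take $g$ and $B$ from Appendix B.1, and add two states $s=\pm1$ with zero reward.

- If $|g(\boldsymbol a)|\le\gamma$, state $s$ moves to a sign $s'$ with mean $s\,g(\boldsymbol a)/\gamma$.
- Otherwise it moves to $(u_K,y)$, where $y$ has mean $\sigma s\,g(\boldsymbol a)/B$.

Let $v=\gamma\vartheta/B$. Under $\pi^{\otimes n}$, the functions $Q(s,\boldsymbol a)=\sigma vs\,g(\boldsymbol a)$ and $V(s)=\sigma vs$ satisfy the Bellman equation in both cases. Under each $\nu_k^{\otimes n}$, the solution at these states is zero. The critic is thus exact for all the required policies.

For $\varepsilon<v$, evaluation determines $\sigma$. The games differ only when $|g|>\gamma$, so Lemma 2 allows $\delta=2e^{-nE_\gamma}$. ∎

### D.3 Proof of Theorem 4(b): upper bound

Let $V_t$ be the value function of $\boldsymbol\pi_t=((1-t)\beta+t\pi)^{\otimes n}$. We give two formulas for it. The first is bounded on a large complex domain, and the second can be estimated on a small one. Vectors carry the sup norm and matrices the induced norm.

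**A bounded continuation.** For additive $Q$ we have $\mathbb E_{\boldsymbol\pi_t}Q=(1-t)\mathbb E_{\boldsymbol\beta}Q+t\,\mathbb E_{\boldsymbol\pi}Q$. Exactness therefore gives, for $t\in[0,1]$,
$$V_t=F(t):=\big(I-\gamma((1-t)P^{\boldsymbol\beta}+tP^{\boldsymbol\pi})\big)^{-1}\big((1-t)r^{\boldsymbol\beta}+t\,r^{\boldsymbol\pi}\big),$$
where $P^{\boldsymbol\nu}$ and $r^{\boldsymbol\nu}$ are the transition matrix and mean reward of $\boldsymbol\nu$. Consider the ellipse
$$\Omega=\Big\{t\in\mathbb C:|t|+|1-t|<\frac{1+\gamma}{2\gamma}\Big\},$$
which contains $[0,1]$. The Neumann series shows that $F$ is holomorphic on $\Omega$ and bounded there by $R=2/(\gamma(1-\gamma))$.

**An estimable formula.** Let $\Lambda(\boldsymbol a)=\sum_i(\pi(a_i)/\beta(a_i)-1)$, so that $|\Lambda|\le n/b$ with $b=\min_x\beta(x)$. The weight $1+t\Lambda$ represents $\boldsymbol\pi_t$. For complex $t$, define
$$r_t(s)=\mathbb E_{\boldsymbol\beta}[(1+t\Lambda)\,r\mid s],\qquad P_t(s,\tilde s)=\mathbb E_{\boldsymbol\beta}[(1+t\Lambda)\,\mathbf 1\{s'=\tilde s\}\mid s].$$
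On the disc $|t|\le t_0:=(1-\gamma)b/(2n)$, we have $\gamma\|P_t\|\le(1+\gamma)/2$. So $U(t)=(I-\gamma P_t)^{-1}r_t$ is holomorphic there, with $\|U\|\le3/(1-\gamma)$. By (3), $U=F$ on $[0,t_0]$. By the identity theorem, $U=F$ on the intersection of the disc with $\Omega$.

Let $\hat r_t,\hat P_t,\hat U$ be the empirical versions, which obey the same bounds. The entries of $r_t$ and $P_t$ are affine in $t/t_0$, and their coefficients are means of variables bounded by one. By Hoeffding's inequality, $O(|S|^2\log(2|S|)/\eta^2)$ samples per state give, with probability at least $3/4$, both $\|\hat r_t-r_t\|\le\eta$ and $\|\hat P_t-P_t\|\le\eta$ throughout the disc. On this event,
$$\|\hat U-U\|=\big\|(I-\gamma\hat P_t)^{-1}\big(\hat r_t-r_t+\gamma(\hat P_t-P_t)U\big)\big\|\le\frac{8\eta}{(1-\gamma)^2}.$$

**Continuation to the target.** Let $\Phi$ be a Riemann map from the unit disc onto $\Omega$ with $\Phi(0)=0$, and let $\zeta=\Phi^{-1}(1)$. The number $|\zeta|<1$ depends only on $\gamma$. Since $|\Phi|\le1/\gamma$, the Schwarz lemma shows that $\Phi$ maps the disc of radius $\gamma t_0$ into $\{|t|\le t_0\}$.

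Let $f_k$ and $\hat f_k$ be the Taylor coefficients at zero of $F\circ\Phi$ and $\hat U\circ\Phi$. Cauchy's estimates give
$$\|f_k\|\le R,\qquad\|\hat f_k-f_k\|\le\frac{8\eta}{(1-\gamma)^2}(\gamma t_0)^{-k}.$$
Since $V_1=\sum_kf_k\zeta^k$, the estimator $\mathrm{Re}\sum_{k\le K}\hat f_k\zeta^k$ has error at most
$$\frac{R\,|\zeta|^{K+1}}{1-|\zeta|}+\frac{8\eta(K+1)}{(1-\gamma)^2}(\gamma t_0)^{-K}.$$
Choose $K=O(\log(1/\varepsilon))$ to make the first term at most $\varepsilon/2$. Since $1/t_0=O(n)$, a choice $\eta=n^{-O(\log(1/\varepsilon))}$ does the same for the second. ∎

### D.4 Proof of Theorem 4(b): lower bound

Choose $\psi:A\to[-1,1]$ with $\langle\beta,\psi\rangle=0$ and $\mu:=\langle\pi,\psi\rangle>0$. Let $K$ be the largest integer with $(\gamma\mu)^K>\varepsilon$. For small $\varepsilon$, $K=\Theta(\log(1/\varepsilon))$.

Build the chain of Appendix D.1 with every $\psi_k=\psi$, and write $\ell$ for the common $\ell_k$. By (11), $V_t(u_k,y)=y(\gamma\mu t)^k$. Put $\tau=n^{-1/4}$, and add states $(h_k,y)$ for $0\le k\le K$ and $y\in\{\pm1\}$.

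- State $(h_0,y)$ pays a random sign with mean $y\sigma\tau^K$ and moves to the sink.
- For $k\ge1$, state $(h_k,y)$ pays zero. If $|\ell(\boldsymbol a)|\le\tau$, it moves to $(h_{k-1},y')$, where $y'$ has mean $y\,\ell(\boldsymbol a)/\tau$. Otherwise it moves to $(u_{k-1},y')$, where $y'$ has mean $y\sigma\tau^{K-k}\ell(\boldsymbol a)$.

By induction on $k\ge1$, both cases give the same formula:
$$Q^{\boldsymbol\pi_t}((h_k,y),\boldsymbol a)=y\sigma\tau^{K-k}(\gamma\mu t)^{k-1}\,\gamma\,\ell(\boldsymbol a),\qquad V_t(h_k,y)=y\sigma\tau^{K-k}(\gamma\mu t)^k.$$
So the critic is exact for every $t$. Since $V_1(h_K,+1)=\sigma(\gamma\mu)^K$, evaluation determines $\sigma$.

Hoeffding's inequality gives $\boldsymbol\beta(|\ell|>\tau)\le2e^{-\sqrt n/2}$. We may therefore take $\delta=\max\{\tau^K,2e^{-\sqrt n/2}\}$, and
$$N\ge\tfrac14\min\{n^{K/4},\,e^{\sqrt n/2}\}.$$
The game has $4K+5$ states, and the first term is the smaller one for large $n$. ∎

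## Appendix E. Mathematical details for the examples

### E.1 Proof of Proposition 1

*Part 1.* If $E_\gamma=0$, then $p=q=\beta$, which forces $\pi=\beta$. For the upper bound, take $q=\beta$ and use convexity of relative entropy. Every feasible pair satisfies $p-\pi=\frac{1-\gamma}{1+\gamma}(q-\pi)$. So $p\to\pi$ as $\gamma\to1$, which gives the limit.

*Part 2.* Let $|y|_\beta^2=\sum_xy(x)^2/\beta(x)$. As $p\to\beta$, we have $\mathrm{KL}(p\|\beta)=(\frac12+o(1))|p-\beta|_\beta^2$. The pair $p,q=\beta\pm\gamma(\pi-\beta)$ is feasible for $\pi$ near $\beta$, and gives the upper bound. An optimal pair tends to $\beta$ by Part 1. The triangle inequality gives
$$|\pi-\beta|_\beta\le\gamma^{-1}\max\{|p-\beta|_\beta,\ |q-\beta|_\beta\},$$
which gives the lower bound.

*Part 3.* Averaging over permutations of the non-target actions preserves feasibility and does not increase either divergence. So only the masses $p_0,q_0$ on the target action matter. They satisfy $p_0=(2\gamma+(1-\gamma)q_0)/(1+\gamma)$, and the objective is the larger of $\mathrm{kl}(p_0\|1/|A|)$ and $\mathrm{kl}(q_0\|1/|A|)$.

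For $|A|=2$, the two terms agree at $q_0=(1-\gamma)/2$. Raising $q_0$ increases the first, and lowering it increases the second.

For $|A|\ge3$ and $\gamma\ge2/3$, we have $p_0\ge2\gamma/(1+\gamma)\ge4/5$, so the first term is smallest at $q_0=0$. There the second term is at most $\log\frac32<\mathrm{kl}(\frac45\|\frac13)$, so the first term is the larger. ∎

### E.2 Proof of Proposition 2

Let $\bar a=\frac1n\sum_ia_i$ and $I(x)=\mathrm{kl}(\frac{1+x}2\|\frac12)$. Let $T_k$ be the Chebyshev polynomial of degree $k$, so that $T_k(1/\rho_k)=1/\gamma$.

For the lower bound, take $g=\gamma T_k(\bar a/\rho_k)\in\mathcal G_k$. It satisfies $g(1,\dots,1)=\|g\|_\infty=1$. Moreover, $|g|>\gamma$ requires $|\bar a|>\rho_k$, which has probability at most $2e^{-nI(\rho_k)}$. Fact 1 gives the bound.

For the upper bound, fix $\rho\in(\rho_k,1)$. Let $x_0>\dots>x_k$ be the $k+1$ extremal points of $T_k(x/\rho)$ on $[-\rho,\rho]$, and let $L_j$ be their Lagrange polynomials. Both $L_j(1)$ and $T_k(x_j/\rho)$ have sign $(-1)^j$, and $|T_k(x_j/\rho)|=1$. Hence
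$$\sum_j|L_j(1)|=T_k(1/\rho)<1/\gamma.$$
Round each node to the nearest possible value of $\bar a$. By continuity, the sum stays bounded away from $1/\gamma$ for large $n$.

For $g\in\mathcal G_k$, the average of $g$ over $\{\bar a=x\}$ is a polynomial in $x$ of degree at most $k$ (Minsky & Papert, 1969). At $x=1$ it equals $g(1,\dots,1)$. Therefore
$$w=\sum_jL_j(1)\,\frac{\mathbf 1\{\bar a=x_j\}}{\boldsymbol\beta(\bar a=x_j)}$$
represents the target, and $\|w\|_1=\sum_j|L_j(1)|$. Since $\boldsymbol\beta(\bar a=x_j)\ge e^{-nI(x_j)}/(n+1)$, we get $C_\gamma\le e^{nI(\rho)+o(n)}$. Apply Theorem 1 and let $\rho\downarrow\rho_k$. ∎

## Appendix F. Related works

**Lower bounds.** Foster et al. (2022) and Jia et al. (2024) show that realizability and bounded density ratios do not suffice for offline learning in very large state spaces. Our difficulty comes from the joint action space alone. The game (1) is in the spirit of the self-consistent constructions of Amortila et al. (2020) and Zanette (2021). It is also related to the amplification of misspecification in linear models (Du et al., 2020; Lattimore et al., 2020), with the bootstrapped value error playing the role of the misspecification.

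**Upper bounds.** When the action values of all policies are linear, episodic offline learning is polynomial under bounded density ratios (Tkachuk et al., 2024) and under covariance coverage (Zheng, 2026). Theorem 4 concerns assumptions that lie between one policy and all policies. Amortila et al. (2026) and Li & Jiang (2026) analyze estimators under realizability through coverage quantities that depend on the dynamics. The coefficient $C_\gamma$ is a worst case over dynamics, and it comes with a matching lower bound.

**Techniques.** Obtaining a contraction from extrapolation coefficients of small $\ell_1$ norm goes back to Tsitsiklis & Van Roy (1996); see also Zanette et al. (2019). Facts 1 and 2 show that this device, with the right weights, is minimax optimal in our setting. The duality between linear estimators and hardest two-point problems follows the pattern of Donoho (1994). The conditioning step in Lemma 2 is due to Csiszár (1984). Relative entropy balls describe the convex hull of exponentially many random cube vertices in Dyer et al. (1992). Appendix D.3 combines Taylor expansion of values around the behavior policy (Tang et al., 2020) with the interpolation method of Barvinok (2016).
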